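# Multipliers for Non-$C^1$ Constraints of Known Shape: An Exact First Order Rule and a Minimal Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

What must hold at a constrained maximum if one knows the Jacobian of the constraints, and also which variables each constraint contains and whether it is monotone, convex or concave? We treat finitely many variables and constraints. The data are differentiable at the maximizer, and the equality constraints are continuous nearby. The additional knowledge is recorded by one polyhedral cone for each inequality and two for each equality. We obtain:

a) A multiplier rule that needs no constraint qualification. It is the strongest condition on the gradient of the maximand that follows from the Jacobian and the cones.

b) The minimal constraint qualification for these data. For trivial cones it is the Jacobian Criterion of Hurwicz and Richter. It also covers polynomial systems for which quasinormality, cone continuity and the error bound property all fail. Deciding it is coNP-complete.

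c) For equalities whose nonlinear parts are constant along given subspaces, a form of the rule computable in polynomial time, and the exact rule when continuity is dropped.

The last section discusses earlier work.

## I Introduction

Hurwicz and Richter [18, Theorems 1.A and 2.A] considered constraints that are differentiable at a maximizer, with the equality constraints continuous nearby. They determined which Jacobians guarantee Lagrange multipliers: either the Mangasarian–Fromovitz condition holds, or the linearized constraints admit only the zero direction. For any other Jacobian they built constraints whose feasible set is a single point.

That construction adds a term involving all the variables, with a sign chosen at will. Economic models seldom allow this. A firm's technology involves only that firm's variables, a cost function increases, and an accounting identity is linear. We ask what replaces the Jacobian Criterion when facts of this kind are known about each constraint.

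Our answer has three parts.

a) Theorem 1 is a multiplier rule under the smoothness hypotheses of [18, Theorem 1.A], with no constraint qualification. The maximand has coefficient one. The Lagrange equation acquires a residual, confined to a cone found by linear programming.

b) Theorem 2 shows that the rule cannot be strengthened on the given information. It also identifies the minimal condition under which the residual can be removed, which we call the Signed Criterion. Theorems 1.A and 2.A of [18] are the case in which nothing beyond the Jacobian is known.

c) Theorem 3 specializes to sparse equality constraints and determines what remains true when they are discontinuous. If only the variables occurring in each constraint are known, and the equalities are continuous, the minimal qualification is a single rank condition.

As in [18], minimality refers to a class of constraints. An individual system may have multipliers for reasons that the Jacobian and the cones do not reveal.

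The sections are arranged as follows.

- II. Notation and Terminology.
- III. Constrained Maximization: safe cones and an algebraic lemma.
- IV. The Signed Criterion.
- V. The Signed Criterion Is Sufficient.
- VI. The Signed Criterion Is Minimal.
- VII. Sparse and Discontinuous Constraints.
- VIII. Comparison with Other Conditions: strength and computability.
- IX. Appendix: the classical results we use.
- X. Historical Comments and Comparisons.

## II Notation and Terminology

Points of $\mathbb R^n$ are columns and gradients are rows. The norm $|\cdot|$ is Euclidean, and $e_1,\dots,e_n$ are the unit vectors. Derivatives are Fréchet derivatives. We write cl for closure and ch for convex hull. A function described as $o(|u|)$ vanishes at $0$.

All cones are convex and contain $0$. A cone is *polyhedral* if finitely many homogeneous linear inequalities define it. The *polar* of a set $D$ is
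$$D^\circ=\{q: qv\le 0\text{ for all }v\in D\}.$$

The distance from $u$ to a closed cone $Z$ is $d(u,Z)$. It is sublinear in $u$, its square is convex and $C^1$, and $d(u+z,Z)\le d(u,Z)$ for $z\in Z$.

## III Constrained Maximization

### III.A Lagrange Regularity

We maximize $f$ on an open set $U\subseteq\mathbb R^n$ subject to
$$g=(g^1,\dots,g^m)\ge0,\qquad h=(h^1,\dots,h^k)=0.$$
Either $m$ or $k$ may be zero. The point under study is the origin, and "maximizer" means local maximizer. Inequalities that hold throughout a neighborhood may be deleted and given multiplier zero. Except in Theorem 3.B, we assume:

**(H)** $g(0)=0$ and $h(0)=0$; both $g$ and $h$ are differentiable at $0$; and $h$ is continuous near $0$.

Maximands are always differentiable at $0$. The pair $(g,h)$ is *Lagrange regular* if every maximand that has a constrained maximum at $0$ admits $\lambda\ge0$ and $\mu$ with
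$$f'(0)+\lambda^Tg'(0)+\mu^Th'(0)=0.\tag{1}$$

List the $m+2k$ functions $g^i$, $h^j$, $-h^j$ as $F^i$, $i\in\mathcal I$. Feasibility means that all the *associated inequalities* $F^i\ge0$ hold. Put
$$a_i=F^{i\prime}(0),\qquad L=\{v: a_iv\ge0\text{ for all }i\in\mathcal I\}.$$
By Farkas' Lemma, (1) is solvable exactly when $f'(0)\in L^\circ$.

A *selection* is a subset $\sigma\subseteq\mathcal I$ consisting of all the $g^i$ and, for each $j$, exactly one of $h^j$ and $-h^j$. There are $2^k$ selections.

### III.B Safe Cones

Let $F$ be real valued, with $F(0)=0$ and $F'(0)=a$. We call a polyhedral cone $Z$ *safe for $F$* if for each $\varepsilon>0$ there is a $\delta>0$ such that
$$|u|<\delta\quad\text{and}\quad au\ge\varepsilon\,d(u,Z)\qquad\Longrightarrow\qquad F(u)\ge0.\tag{2}$$

**Proposition on Safe Cones.**

a) The cone $\{0\}$ is always safe.

b) If $F$ is convex near $0$, every polyhedral cone, including $\mathbb R^n$, is safe.

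c) Suppose $F(u)\ge au+r(u)$ near $0$, where $r(u)=o(|u|)$ and $r(u+z)\ge r(u)$ for all small $u$ and small $z\in Z$. Then $Z$ is safe.

d) If $F$ is $C^1$ near $0$, then $Z$ is safe if and only if $F\ge0$ on $Z\cap\ker a$ near $0$.

*Proof.* Part (a) follows from differentiability, and (b) from $F(u)\ge au$.

For (c), let $z$ be the point of $Z$ nearest to $u$. Then $r(u)\ge r(u-z)=o(d(u,Z))$, which gives (2).

In (d), necessity is immediate. For sufficiency, let $au\ge\varepsilon d(u,Z)$, and let $z$ be the point of $Z\cap\ker a$ nearest to $u$. Hoffman's bound gives $|u-z|\le c\,au$, with $c$ independent of $u$. For small $u$, therefore,
$$F(u)\ge F(u)-F(z)=au+o(|u-z|)\ge0.\qquad∎$$

From now on, each $F^i$ comes with a safe cone $Z_i$. By part (a), this imposes no restriction on $(g,h)$. The cones for $h^j$ and $-h^j$ may differ.

### III.C The Fundamental Lemma

For $\tau\subseteq\mathcal I$ define
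$$D_\tau=\{v:\text{ for each }i\in\tau,\text{ either }a_iv>0,\text{ or }a_iv=0\text{ and }v\in Z_i\}.\tag{3}$$
This set shrinks as $\tau$ grows, and $D_\emptyset=\mathbb R^n$.

To compute its closure, put, for $S\subseteq\tau$,
$$K(S)=\{v: a_iv\ge0\ (i\in\tau),\ \ v\in Z_i\ (i\in S)\}.$$
Starting from $S_0=\emptyset$, let
$$S_{r+1}=\{i\in\tau: a_i\text{ vanishes on }K(S_r)\}.\tag{4}$$
By induction these sets increase, so they become stationary after at most $|\tau|$ steps. We denote the last one by $S(\tau)$ and call its members *locked*.

**Fundamental Lemma.** Let $\tau\subseteq\mathcal I$.

A) $\operatorname{cl}D_\tau=K(S(\tau))$.

B) $q\in D_\tau^\circ$ if and only if there are $\nu_i\ge0$ and $\zeta_i\in Z_i^\circ$ with
$$q+\sum_{i\in\tau}\nu_ia_i=\sum_{i\in S(\tau)}\zeta_i.$$

C) $L\subseteq\operatorname{cl}D_\tau$ if and only if there is a vector $\xi$ such that, for each $i\in\tau$,
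$$\text{either}\quad a_i\xi>0,\qquad\text{or}\quad a_i\xi=0\ \text{ and }\ \{\xi\}\cup L\subseteq Z_i.\tag{5}$$

*Proof.* Write $S=S(\tau)$.

(A) Clearly $D_\tau\subseteq K(S_0)$. Suppose $D_\tau\subseteq K(S_r)$. For $i\in S_{r+1}$ the row $a_i$ vanishes on $D_\tau$, so $D_\tau\subseteq Z_i$ by (3). Hence $D_\tau\subseteq K(S)$ by induction.

Each $i\in\tau\setminus S$ has a vector of $K(S)$ on which $a_i$ is positive. Let $\xi^*$ be the sum of these vectors, or $0$ if there are none. For $v\in K(S)$ and $\varepsilon>0$ we have $v+\varepsilon\xi^*\in D_\tau$. This proves (A).

(B) Apply Farkas' Lemma to the intersection defining $K(S)$.

(C) If (5) holds, then $v+\varepsilon\xi\in D_\tau$ for all $v\in L$ and $\varepsilon>0$. Conversely, if $L\subseteq K(S)$, then $\xi^*$ satisfies (5). ∎

## IV The Signed Criterion

**The Signed Criterion.** For every selection $\sigma$ there is a vector $\xi$, which may depend on $\sigma$, satisfying (5) for all $i\in\sigma$.

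Once the cones are given, this is a property of the Jacobian at $0$.

**Remarks.** (Trivial cones.) Suppose every $Z_i=\{0\}$. If $L=\{0\}$, the Criterion holds with $\xi=0$. This is alternative (33b) of [18].

If $L\ne\{0\}$, the Criterion asks that $a_i\xi>0$ be solvable on every selection. By Gordan's Theorem this means that $\lambda^Tg'(0)+\mu^Th'(0)=0$ has no nonzero solution with $\lambda\ge0$. That is the dual form of the Mangasarian–Fromovitz condition, alternative (33a) of [18]. So for trivial cones we recover the Jacobian Criterion.

(Inequalities.) Suppose $k=0$ and $L\neq\{0\}$. Take $Z_i=\mathbb R^n$ for the convex $g^i$ and $Z_i=\{0\}$ for the others. The Criterion becomes the condition of Arrow, Hurwicz and Uzawa [5].

**Example 1.** An activity $x$ requires work $\gamma(x)$. The work is divided between two people whose sacrifices must be equal:
$$w_1\ge0,\quad w_2\ge0,\quad h^1=w_1+w_2-\gamma(x)=0,\quad h^2=\alpha(w_1)-\beta(w_2)=0.\tag{6}$$
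Assume only that $\alpha,\beta,\gamma$ are continuous, nonnegative, and $o(|t|)$ at $0$. Then $L$ is the $x$-axis and $h^{2\prime}(0)=0$, so the Jacobian Criterion fails.

Part (c) of the Proposition supplies these safe cones:

| function | $w_1,\ w_2,\ -h^1$ | $h^1$ | $h^2$ | $-h^2$ |
|---|---|---|---|---|
| cone | $\mathbb R^3$ | $\{x=0\}$ | $\{w_2=0\}$ | $\{w_1=0\}$ |

For the two selections containing $-h^1$, take $\xi=0$. In coordinates $(x,w_1,w_2)$, take $\xi=(0,1,0)$ for $(h^1,h^2)$ and $\xi=(0,0,1)$ for $(h^1,-h^2)$. Thus the Signed Criterion holds.

## V The Signed Criterion Is Sufficient

Sufficiency follows from a rule that holds at every maximizer.

**Theorem 1.** Assume (H), let each $Z_i$ be safe for $F^i$, and let $f$ have a constrained maximum at $0$.

A) There is a selection $\sigma$ with $f'(0)\in D_\sigma^\circ$. In particular, there are $\lambda\ge0$ and $\mu$ such that
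$$f'(0)+\lambda^Tg'(0)+\mu^Th'(0)\ \in\sum_{i\in S(\sigma)}Z_i^\circ,\tag{7}$$
where an empty sum is $\{0\}$.

B) Suppose that $g$, too, is continuous near $0$. Then there is a set $\tau\subseteq\mathcal I$ with $f'(0)\in D_\tau^\circ$ which is either empty or has the following property:
$$\text{every neighborhood of }0\text{ contains a }u\text{ with }f(u)>f(0)\text{ and }F^i(u)<0\text{ for all }i\in\tau.\tag{8}$$

*Proof.* For (A), let $R$ consist of the indices of the functions $\pm h^j$. For (B), let $R=\mathcal I$. In both cases the $F^i$ with $i\in R$ are continuous near $0$. Put $R'=\mathcal I\setminus R$ and $q=f'(0)$.

Let $\mathcal M$ consist of $\emptyset$ and the subsets of $R$ with property (8). Every subset of a member of $\mathcal M$ belongs to $\mathcal M$. We shall prove:
$$q\in D_{\tau\cup R'}^\circ\quad\text{for some }\tau\in\mathcal M.\tag{9}$$
This gives (B). It also gives (A): no member of $\mathcal M$ contains both $h^j$ and $-h^j$, so $\tau\cup R'$ lies in a selection $\sigma$, and $D_\sigma\subseteq D_{\tau\cup R'}$.

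a) Suppose (9) is false. For each $\tau\in\mathcal M$ choose $v_\tau\in D_{\tau\cup R'}$ with $qv_\tau>0$. Let $Q=\operatorname{ch}\{v_\tau:\tau\in\mathcal M\}$, and put
$$\Gamma_i=\{v: a_iv\ge\varepsilon\,d(v,Z_i)\}.$$
Each $\Gamma_i$ is a convex cone, since $d(\cdot,Z_i)$ is sublinear. There are finitely many $v_\tau$, so by (3) we can fix $\varepsilon>0$ so small that
$$v_\tau\in\Gamma_i\qquad\text{whenever }i\in\tau\cup R'.\tag{10}$$

b) Fix $t>0$ so small that all of the following hold:

1. $f(tv)>f(0)$ for $v\in Q$, and no point of $tQ$ is feasible.
2. $F^i(tv)\ge0$ for $v\in Q\cap\Gamma_i$ and $i\in\mathcal I$.
3. For $v\in Q$, the set $T(v)=\{i\in R:F^i(tv)<0\}$ belongs to $\mathcal M$.
4. The $F^i$ with $i\in R$ are continuous on $tQ$.

Property 1 is attainable because $q$ has a positive minimum on the compact set $Q$ and $0$ is a maximizer. Property 2 comes from (2). For property 3, note that each of the finitely many subsets of $R$ outside $\mathcal M$ fails (8) on some neighborhood.

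By (10), $Q\subseteq\Gamma_i$ for $i\in R'$. Properties 1 and 2 then show that $T(v)\ne\emptyset$ for every $v\in Q$.

c) For $i\in R$ let $\psi_i(v)=\max\{0,-F^i(tv)\}$. For nonempty $\tau\in\mathcal M$ let
$$\omega_\tau(v)=\max\Big\{0,\ \min_{i\in\tau}\psi_i(v)-\max_{i\in R\setminus\tau}\psi_i(v)\Big\},$$
where a maximum over the empty set is $0$. These functions are continuous on $Q$, and $\omega_{T(v)}(v)>0$. Therefore
$$\Phi(v)=\frac{\sum_\tau\omega_\tau(v)\,v_\tau}{\sum_\tau\omega_\tau(v)}$$
is a continuous map of $Q$ into itself. By Brouwer's Theorem it has a fixed point $v$.

d) Choose $i\in R$ with $\psi_i(v)$ largest. Then $F^i(tv)<0$. If $i\notin\tau$, then $\omega_\tau(v)=0$. So $v=\Phi(v)$ is a convex combination of vectors $v_\tau$ with $i\in\tau$, and (10) gives $v\in\Gamma_i$. Property 2 now gives $F^i(tv)\ge0$, a contradiction.

This proves (9). Formula (7) follows from part (B) of the Fundamental Lemma. ∎

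**Corollary 1a.** Under (H), the Signed Criterion implies Lagrange regularity.

*Proof.* By part (C) of the Fundamental Lemma, $D_\sigma^\circ\subseteq L^\circ$ for every selection. Apply Theorem 1.A. ∎

Call $\tau\subseteq\mathcal I$ *jointly violable* if there are points arbitrarily near $0$ at which all the $F^i$ with $i\in\tau$ are negative.

**Corollary 1b.** Assume (H), and let $g$ be continuous near $0$. If (5) is solvable for every jointly violable $\tau$, then $(g,h)$ is Lagrange regular.

*Proof.* Argue in the same way from Theorem 1.B. ∎

**Remark (i).** Quasinormality [16] says that no nontrivial nonnegative combination of the $a_i$ indexed by a jointly violable set vanishes. By Gordan's Theorem it implies the hypothesis of Corollary 1b, whatever the cones. So the corollary contains the quasinormality theorem without its $C^1$ assumption. Section VIII shows that the new hypothesis is strictly weaker.

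**Remark (ii).** For trivial cones, Gordan's Theorem turns Theorem 1.A into the Fritz John rule. The next example shows how other cones add to that rule.

**Example 2.** Consider the single constraint $\alpha(u_1)-\beta(u_2)=0$, with $\alpha$ and $\beta$ as in Example 1. Its gradient is zero, so the Fritz John rule says nothing. Lagrange multipliers need not exist: take $\alpha=0$, $\beta(t)=t^2$ and $f=u_2$.

With the cones $\{u_2=0\}$ and $\{u_1=0\}$, the two sets $D_\sigma$ are the coordinate axes. Theorem 1.A therefore gives
$$\frac{\partial f}{\partial u_1}(0)=0\qquad\text{or}\qquad\frac{\partial f}{\partial u_2}(0)=0.$$

## VI The Signed Criterion Is Minimal

Fix a Jacobian and polyhedral cones $Z_i$, $i\in\mathcal I$. Call $(g,h)$ *compatible* if it satisfies (H), has this Jacobian, and has these cones as safe cones.

Each selection $\sigma$ determines a $C^1$ pair $(g,h)$, its *extremal system*, by
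$$F^i(u)=a_iu-d(u,Z_i)^2\qquad(i\in\sigma).\tag{11}$$
This system is compatible. For $i\in\sigma$, condition (2) holds with $\delta=\varepsilon$. The other associated functions are negatives of functions (11), so they are convex and every polyhedral cone is safe for them.

**Theorem 2.** Let $\mathcal C$ be any class of compatible pairs that contains the $2^k$ extremal systems.

A) The gradients $f'(0)$ of maximands having a constrained maximum at $0$ under some member of $\mathcal C$ form exactly the set $\bigcup_\sigma D_\sigma^\circ$.

B) Every member of $\mathcal C$ is Lagrange regular if and only if the Signed Criterion holds. If it fails, multipliers fail to exist for an extremal system and a linear maximand.

*Proof.* (A) One inclusion is Theorem 1.A. For the other, let $q\in D_\sigma^\circ$. A feasible point $u$ of (11) satisfies $a_iu\ge d(u,Z_i)^2$ for all $i\in\sigma$, and so belongs to $D_\sigma$. Hence $f(u)=qu$ has a constrained maximum at $0$.

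(B) Sufficiency is Corollary 1a. If the Criterion fails, the Fundamental Lemma gives a selection $\sigma$ and a vector $v\in L$ outside the closed cone $\operatorname{cl}D_\sigma$. Separation gives $q\in D_\sigma^\circ$ with $qv>0$. Then $q\notin L^\circ$, so the maximand constructed in (A) has no multipliers. ∎

The freedom in the choice of $\mathcal C$ gives minimality within familiar classes. A *description* assigns to each constraint function $F$ among the $g^i$ and $h^j$ any combination of the following properties, understood to hold near $0$:

1. Specified variables are absent, or enter only through an additive linear term.
2. $F$ is nondecreasing, or nonincreasing, in specified variables.
3. $F$ is convex, or concave.

Given a Jacobian consistent with the description, let $M_F$ be the cone generated by these vectors:

- $e_l$ and $-e_l$ for each variable of the first kind;
- $e_l$ if $F$ is nondecreasing in $u_l$ and $\partial F/\partial u_l(0)=0$;
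- $-e_l$ if $F$ is nonincreasing in $u_l$ and $\partial F/\partial u_l(0)=0$.

Assign to $F$ the cone $\mathbb R^n$ if $F$ is described as convex, and $M_F$ otherwise. For an equality, assign to $-F$ the cone $\mathbb R^n$ if $F$ is described as concave, and $-M_F$ otherwise.

**Corollary 2.** With these cones, Theorem 2 holds for the class of all pairs satisfying (H) that have the given Jacobian and fit the description. Thus the Signed Criterion is the minimal Jacobian constraint qualification for each description.

*Proof.* Let $a=F'(0)$. On a small cube, $F(u)-au$ is nondecreasing along $M_F$, as one sees by changing one coordinate at a time. So the cones are safe by parts (b) and (c) of the Proposition.

It remains to check that the extremal systems fit the description. In such a system, $F$ has one of three forms:

- the linear function $au$;
- the concave function $au-d(u,M_F)^2$, used only if $F$ is not described as convex;
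- the convex function $au+d(u,-M_F)^2$, used only if $F$ is not described as concave.

In each form the nonlinear term is nondecreasing along $M_F$. This gives the properties of the first kind, and those of the second kind for which the partial derivative is zero. If the partial derivative is nonzero, monotonicity near $0$ follows because the function is $C^1$. ∎

## VII Sparse and Discontinuous Constraints

Example 2 shows that the exact rule can be a disjunction. It reduces to a single alternative when each equality has the form
$$h^j(u)=a_ju+\varphi_j(P_ju),\qquad\varphi_j(z)=o(|z|),\tag{12}$$
where $P_j$ is a given orthogonal projection and nothing more is known about the shape of $\varphi_j$. The subspace $Z_j=\ker P_j$ is then safe for both $h^j$ and $-h^j$. The inequalities keep arbitrary polyhedral safe cones.

In this section each equality is listed once. We index inequalities by $I$ and equalities by $E$. For $S\subseteq I\cup E$ put
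$$X_S=\bigcap_{i\in S}(Z_i\cap\ker a_i),\qquad X_\emptyset=\mathbb R^n.$$

Begin with $S=\emptyset$. A *move* adds to $S$ the support of a nonzero vector $c=(c_i)_{i\notin S}$ of one of two kinds.

- **Sign move:** $c_i\ge0$ for $i\in I\setminus S$, and $\sum_i c_ia_iv\le0$ for all $v\in X_S$.
- **Loop move:** $c$ is supported in $E$, and there are rows $p_j$ such that $\sum_j c_j(a_j+p_jP_j)v=0$ for all $v\in X_S$.

At most $m+k$ moves can be made.

**Theorem 3.** Fix the Jacobian, the projections $P_j$, and the cones of the inequalities. Consider the systems with these data whose equalities have the form (12), and whose inequalities vanish and are differentiable at $0$.

A) (Continuous equalities.) Require each $\varphi_j$ to be continuous near $0$. Obtain $S$ by making sign moves until none is available.

B) (No continuity.) Impose no such requirement. Obtain $S$ by making moves of both kinds until none is available.

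In each case, the gradients of maximands having a constrained maximum at $0$ under some system of the class form exactly the cone $(L\cap X_S)^\circ$. Equivalently, they are the $q$ for which there are $\lambda\ge0$ and $\mu$ with
$$q+\lambda^Tg'(0)+\mu^Th'(0)\in\sum_{i\in S}Z_i^\circ.\tag{13}$$
All systems of the class are Lagrange regular if and only if $L\subseteq X_S$.

*Proof.* a) Since no sign move is available,
$$\{(a_iw)_{i\notin S}:w\in X_S\}-\big(\mathbb R_+^{I\setminus S}\times\{0\}\big)=\mathbb R^{(I\cup E)\setminus S}.\tag{14}$$
Indeed, the left side is a convex cone. If it were proper, a nonzero functional that is nonpositive on it would be a sign move.

b) *Necessity in (A).* Given a selection $\sigma$, (14) provides $w\in X_S$ on which every selected row not belonging to a constraint in $S$ is positive. For $v\in L\cap X_S$ and $\varepsilon>0$ we then have $v+\varepsilon w\in D_\sigma$. Hence $D_\sigma^\circ\subseteq(L\cap X_S)^\circ$, and Theorem 1.A applies.

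c) *Necessity in (B).* Suppose $f'(0)v>0$ for some $v\in L\cap X_S$. Start from a relative interior point of $X_S$ and add a vector of $X_S$ supplied by (14). This yields a relative interior point $\xi$ with $a_i\xi>0$ on $I\setminus S$ and $a_j\xi=0$ on $E\setminus S$. After adding a small multiple of $\xi$ to $v$, we may assume that $v$ has these three properties.

Let $Y=\operatorname{span}X_S$. We claim that each nonempty $T\subseteq E\setminus S$ contains a $j$ for which some $w\in Y$ satisfies
$$a_jw=1,\qquad a_iw=0\ \ (i\in T\setminus\{j\}),\qquad P_iw=0\ \ (i\in T).\tag{15}$$
Otherwise, for each $j\in T$, linear algebra gives an identity $\sum_{i\in T}(c_ia_i+b_iP_i)=0$ on $Y$ with $c_j\ne0$. A generic linear combination of these identities has all $c_i\ne0$. With $p_i=b_i/c_i$ it is a loop move, which is impossible.

Apply the claim repeatedly, removing one index each time and numbering the indices backwards. We obtain an ordering $j_1,\dots,j_r$ of $E\setminus S$ and vectors $w_s\in Y$ such that $w_s$ satisfies (15) for $j=j_s$ and $T=\{j_1,\dots,j_s\}$.

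For small $t>0$ define
$$u_0=tv,\qquad u_s=u_{s-1}-h^{j_s}(u_{s-1})\,w_s\quad(s=1,\dots,r).$$
By (12) and (15), step $s$ makes $h^{j_s}$ vanish and leaves $h^{j_1},\dots,h^{j_{s-1}}$ unchanged. By induction each correction is $o(t)$. So $u_r=tv+o(t)$ lies in $Y$, and therefore in $X_S$ for small $t$.

The equalities in $S$ hold on $X_S$ by (12). The inequalities in $S$ hold there, near $0$, by (2). The other inequalities hold at $u_r$ because $a_iv>0$. Thus $u_r$ is feasible and $f(u_r)>f(0)$, so $0$ is not a maximizer.

d) *Attainment.* We build one system whose feasible set lies in $L\cap X_S$. Take the constraints outside $S$ to be linear. Define the others move by move. Suppose the earlier choices confine feasible points to $X_{S'}$, and let $c$ be the next move, with support $T$.

For a sign move, take the constraint functions
$$F^i(u)=a_iu-\operatorname{sign}(c_i)\,d(u,Z_i)^2\qquad(i\in T).$$
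At a feasible point,
$$0\le\sum_Tc_iF^i(u)\le-\sum_T|c_i|\,d(u,Z_i)^2,$$
and each term $c_iF^i(u)$ is nonnegative. Hence $u\in Z_i$ and $a_iu=0$ for all $i\in T$.

For a loop move, choose $\varphi_j$ for $j\in T$ so that $|\varphi_j(z)|\le|z|^2$ and
$$c_j\big(\varphi_j(z)-p_jz\big)\in\mathbb Q+\sqrt2\qquad\text{for every }z\ne0.$$
This is possible because $\mathbb Q+\sqrt2$ is dense. At a feasible point,
$$0=\sum_Tc_jh^j(u)=\sum_Tc_j\big(\varphi_j(P_ju)-p_jP_ju\big)\in\mathbb Q+N\sqrt2,$$
where $N$ counts the $j\in T$ with $P_ju\ne0$. So $N=0$, and then $a_ju=0$ for $j\in T$.

In either case feasible points are confined to $X_{S'\cup T}$. At the end they lie in $L\cap X_S$, so every $q\in(L\cap X_S)^\circ$ is attained by a linear maximand.

e) Let $v\in L\cap\bigcap_{i\in S}Z_i$. Induction over the moves shows that $v\in X_S$: at a sign move the numbers $c_ia_iv$ are nonnegative with nonpositive sum, and equality rows vanish on $L$. Hence $L\cap X_S=L\cap\bigcap_{i\in S}Z_i$, and Farkas' Lemma gives (13).

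Finally, $(L\cap X_S)^\circ\subseteq L^\circ$ holds exactly when $L\subseteq X_S$. ∎

**Remark.** The constraint $u_2+\varphi(u_1)=0$ admits no move, so it needs no continuity. The constraint $u_2+\varphi(u_1,u_2)=0$ admits a loop move. The counterexample (46) of [18] is of this second kind.

Now suppose we know only that constraint $i$ depends on the variables in a set $N_i$. Then $Z_i=\{v:v_l=0\text{ for }l\in N_i\}$. Formula (13) says that one set of multipliers satisfies the Lagrange equations for *every variable outside* $\bigcup_{i\in S}N_i$.

Let $A_0$ be the matrix of those Jacobian rows that vanish identically on $L$. Its *term rank* is the largest number of its rows that can be matched with distinct variables, row $i$ receiving a variable in $N_i$.

**Corollary 3.** Fix the sets $N_i$ and a Jacobian consistent with them. All pairs satisfying (H) with these data are Lagrange regular if and only if
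$$\operatorname{rank}A_0=\text{term rank of }A_0.\tag{16}$$

*Proof.* Choose $\bar v\in L$ on which every row outside $A_0$ is positive. Its existence shows that $\ker A_0=\operatorname{span}L$. Also, rank never exceeds term rank.

Suppose all the pairs are regular. By Theorem 3.A, $L\subseteq X_S$, where $X_S$ is defined by the vanishing of the variables in $N=\bigcup_{i\in S}N_i$. By (14), the rows in $E\setminus S$ are independent on $X_S$, and no row in $I\setminus S$ belongs to $A_0$. Since $\ker A_0\subseteq X_S$, it follows that
$$\operatorname{rank}A_0=|N|+|E\setminus S|.$$
Every matched pair uses a row of $E\setminus S$ or a variable of $N$. So the term rank is no larger than this number.

Conversely, assume (16). König's Theorem gives a set $R$ of rows of $A_0$ and a set $N$ of variables such that $|R|+|N|=\operatorname{rank}A_0$, and $N_i\subseteq N$ for all other rows of $A_0$. Let $X=\{v:v_l=0\text{ for }l\in N\}$. Then
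$$\dim(X\cap\ker A_0)\ge n-|N|-|R|=\dim\ker A_0.$$
Thus $L\subseteq\ker A_0\subseteq X$, and the rows in $R$ are independent on $X$.

Given a selection, choose $w\in X$ on which the rows in $R$, with their selected signs, are positive. For large $t$, the vector $\xi=w+t\bar v$ is positive on those rows and on all rows outside $A_0$. Each remaining row satisfies $\{\xi\}\cup L\subseteq X\subseteq Z_i\subseteq\ker a_i$. So the Signed Criterion holds. ∎

When every $N_i$ contains all the variables, (16) says that $A_0$ has full row rank or full column rank. These are the two alternatives of the Jacobian Criterion.

## VIII Comparison with Other Conditions

**Strength.** In Example 1 take $\alpha(t)=\beta(t)=\gamma(t)=t^2$. The Signed Criterion holds, and so does the hypothesis of Corollary 1b. Three standard conditions for smooth problems fail.

- *Quasinormality* fails because $h^{2\prime}(0)=0$ while $h^2$ takes negative values arbitrarily near $0$.
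- The *error bound property* asks that the distance to the feasible set be locally bounded by a multiple of the constraint violation. At $(x,x^2,0)$ the violation is $x^4$. The distance is at least $x^2/\sqrt2$, since feasible points have $w_1=w_2$.
- *Cone continuity* [3] asks that the cone generated by the gradients of the active associated inequalities be outer semicontinuous at $0$. At $(t,t,-t)$ the equality gradients are $(-2t,1,1)$ and $(0,2t,2t)$. For $t\ne0$ their span contains $(1,0,0)$, whereas every gradient at $0$ has first coordinate zero.

Hence no qualification implying one of these three covers the example. This includes the constant rank and constant positive generator conditions of [2], which imply cone continuity [3]. We do not claim that cone continuity or the error bound property implies our conditions.

**Computability.** The Signed Criterion, like the Jacobian Criterion, can be tested by finitely many linear programs. Its complexity can be stated exactly.

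**Theorem 4.** Let the Jacobian be rational and the cones be given by rational linear inequalities. Deciding the Signed Criterion is coNP-complete. It is decidable in polynomial time for fixed $k$, and also in the setting of Theorem 3.A.

*Proof.* For one selection $\sigma$, polynomially many linear programs compute (4) and test whether $L\subseteq Z_i$ for all $i\in S(\sigma)$. By the Fundamental Lemma this decides (5). So the problem is in coNP, and is polynomial for fixed $k$.

In Theorem 3.A, a sign move is found by linear programming, trying each normalization $c_i=\pm1$. That class contains the extremal systems. By Theorems 2 and 3, the Criterion is therefore equivalent to $L\subseteq X_S$, which linear programming also decides.

For hardness, take a graph and a positive integer $\kappa$. Use variables $x$, $t$, one $w_i$ for each vertex, and one $s_{ij}$ for each edge. Impose the linear inequalities
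$$0\le w_i\le t,\qquad s_{ij}\ge\pm(w_i-w_j),\qquad\sum s_{ij}\le\kappa t,$$
each with cone $\mathbb R^n$. Add the equalities
$$h^0=t-x^2=0,\qquad h^i=w_i^2-(t-w_i)^2=0.$$
Assign to $h^0,-h^0,h^i,-h^i$ the cones $\{x=0\}$, $\mathbb R^n$, $\{w_i=t\}$, $\{w_i=0\}$, respectively.

Here $L$ is the $x$-axis, which lies in every cone except that of $h^0$. Selections containing $-h^0$ are satisfied by $\xi=0$. For any other selection, (5) forces $t>0$, say $t=1$, and forces $w$ to be the zero–one vector prescribed by the signs. Suitable $s_{ij}$ exist exactly when the corresponding cut has at most $\kappa$ edges.

So the Criterion holds if and only if no cut has more than $\kappa$ edges. This is a coNP-hard question. ∎

## IX Appendix

We have used finite-dimensional separation and the following published results. Items 1, 2 and 5, and the polynomial solvability of rational linear programs, can be found in [21].

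1. **Farkas' Lemma.** The polar of a finite intersection of polyhedral cones is the sum of their polars. The polar of $\{v:av\ge0\}$ is $\{-\nu a:\nu\ge0\}$.
2. **Gordan's Theorem.** A finite system $a_i\xi>0$ is solvable if and only if no nontrivial nonnegative combination of the $a_i$ vanishes.
3. **Hoffman's bound** [17]. For polyhedral cones $Y$ and $Z$ there is a constant $c$ with $d(u,Y\cap Z)\le c\,(d(u,Y)+d(u,Z))$ for all $u$.
4. **Brouwer's Theorem.** A continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point.
5. **König's Theorem.** In a finite bipartite graph, the maximum size of a matching equals the minimum number of vertices meeting all edges.
6. **Maximum cut** [12]. It is NP-complete to decide whether a graph has a cut with more than a given number of edges.

## X Historical Comments and Comparisons

**Weak smoothness.** Halkin [15] used Brouwer's Theorem to prove the Fritz John rule for data that are differentiable at the optimum and continuous nearby. Hurwicz and Richter [18], our starting point, proved the Mangasarian–Fromovitz theorem [19] under (H), introduced minimal Jacobian qualifications, and determined the minimal one. Blot [8] also reduced Halkin's continuity hypotheses, and Yilmaz [22] treated infinitely many variables.

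In our terms these results use only the cone $\{0\}$. We do not address their Gâteaux or infinite-dimensional versions. Our systems (11) develop the quadratic counterexamples of [18]. That continuity of $h$ cannot simply be omitted was shown in [18] and by Fernández [11]. Theorem 3.B determines exactly what is lost for equalities of the form (12).

**Sign information.** Arrow, Hurwicz and Uzawa [5] exempted convex inequality constraints from the strict inequality in (5). Hestenes [16] introduced quasinormality and multiplier rules with a sequence of violating points, and Bertsekas and Ozdaglar [7] developed them further. Property (8) comes from that work. For $C^1$ data, quasinormality follows from constant positive linear dependence [4]. Theorem 1.B combines this kind of information with safe cones and dispenses with $C^1$ smoothness. No minimality is asserted for Corollary 1b.

**Rules without a qualification.** For convex programs, Ben-Tal, Ben-Israel and Zlobec [6] obtained optimality conditions in which cones of directions of constancy replace a constraint qualification. Abrams and Kerzner [1] gave a finite procedure for finding the constraints concerned, and Borwein and Wolkowicz [9] developed facial reduction. These are the closest antecedents of (7), and our procedure (4) and sign moves follow their method. The present results require no convexity and allow nonlinear equalities. Example 2 shows that a disjunction is then unavoidable.

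The fixed point step in Theorem 1 adapts the partition of unity argument of Browder [10]. The reduction to $2^k$ extremal systems has a linear precedent in Rohn's work on interval linear programming [20].

**Rank and path conditions.** For $C^1$ data, (16) implies the constant rank of the subspace component condition of Andreani, Haeser, Schuverdt and Silva [2]. In that case its sufficiency is known. Corollary 3 adds sufficiency under (H) and minimality.

The condition of Guignard [14], shown by Gould and Tolle [13] to be necessary and sufficient, characterizes regularity of an individual system, as does the Tangency-Path Criterion of [18]. Both are stated through the tangent cone of the feasible set. The Signed Criterion decides when they are forced by the Jacobian and the known shape of each constraint. We know of no earlier statement of this criterion, or of the exact rules in Theorems 2 and 3.
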